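\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lem]{Remark}

\title{Variational bounds on the best rank-one approximation ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short deterministic proof of the bounds of Kozhasov and Tonelli-Cueto on the smallest ratio between the spectral and Frobenius norms of a real or complex symmetric tensor of order $d\geq 3$ in dimension $n\geq 2$. We minimize an $L^{2k}$ norm among forms of unit Frobenius norm, and average the second derivative test at the minimizer over rotations. The constants in the upper bounds decrease and the real lower bound improves, so that over both fields the ratio is determined up to a factor $5\sqrt{n\ln d}$. The argument also applies to general and partially symmetric tensors of order at least three.
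\end{abstract}

\section{Introduction}

A rank-one tensor is the cheapest substitute for a large array of data, and one would like to know how much of the array it is guaranteed to capture. Let $\K$ be $\R$ or $\C$, and let $\K^{\mathbf n}=\K^{n_1}\otimes\dots\otimes\K^{n_d}$. The \emph{Frobenius norm} and the \emph{spectral norm} of $T=(t_{i_1\dots i_d})\in\K^{\mathbf n}$ are
\[
\|T\|\ :=\ \Big(\sum|t_{i_1\dots i_d}|^2\Big)^{\frac12},\qquad
\|T\|_\infty\ :=\ \max_{|x^1|=\dots=|x^d|=1}\Big|\sum t_{i_1\dots i_d}\,x^1_{i_1}\cdots x^d_{i_d}\Big|,
\]
where $|x|$ is the Euclidean length of $x$. The squared distance from $T$ to the set of rank-one tensors is $\|T\|^2-\|T\|_\infty^2$. Hence the worst case in a subspace $V\subseteq\K^{\mathbf n}$ is described by Qi's \emph{best rank-one approximation ratio} \cite{Qi},
\[
\A(V)\ :=\ \min_{0\neq T\in V}\frac{\|T\|_\infty}{\|T\|}.
\]
Kozhasov and Tonelli-Cueto \cite{KT} estimated this number for general, symmetric and partially symmetric tensors. We reprove their three theorems by an elementary extremal argument.

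\subsection{General tensors}

Li, Nakatsukasa, Soma and Uschmajew \cite{LNSU} used random tensors to find the order of magnitude of $\A(\R^{\mathbf n})$ for fixed $d$. The following explicit version is \cite[Thm.~1.1]{KT}, with $5$ in place of $10$.

\begin{theo}\label{thm:general}
Let $d\geq 3$ and $n_1,\dots,n_d\geq 2$. Then
\[
\frac{1}{\sqrt{\min_i\prod_{j\neq i}n_j}}\ \leq\ \A(\K^{\mathbf n})\ \leq\ \frac{5\sqrt{d\ln d}}{\sqrt{\min_i\prod_{j\neq i}n_j}}.
\]
\end{theo}

\subsection{Symmetric tensors}

The main theorem of \cite{KT} concerns the space $\Sym^d(\K^n)$ of tensors whose entries do not change when the indices are permuted. To treat the two fields together, put
\[
\rho_\R\ :=\ n(n+2)\cdots(n+2d-2),\qquad \rho_\C\ :=\ n(n+1)\cdots(n+d-1),
\]
and $\theta_\K=\theta_\K(d,n):=\sqrt{d!/\rho_\K}$. In terms of binomial coefficients,
\begin{equation}\label{eq:theta}
\theta_\R\ =\ 2^{-\frac d2}\binom{d+\frac n2-1}{d}^{-\frac12},\qquad
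\theta_\C\ =\ \binom{d+n-1}{d}^{-\frac12}.
\end{equation}

\begin{theo}\label{thm:main}
Let $d\geq 3$ and $n\geq 2$. For $\K=\R$ and for $\K=\C$,
\begin{equation}\label{eq:main}
\max\Big\{\theta_\K,\ n^{-\frac{d-1}{2}}\Big\}\ \leq\ \A(\Sym^d(\K^n))\ \leq\ 5\sqrt{n\ln d}\;\theta_\K.
\end{equation}
Consequently,
\begin{equation}\label{eq:largen}
n^{-\frac{d-1}{2}}\ \leq\ \A(\Sym^d(\K^n))\ \leq\ 5\sqrt{d!\ln d}\;n^{-\frac{d-1}{2}},
\end{equation}
and, writing $(\frac n2)!:=\Gamma(\frac n2+1)$,
\begin{equation}\label{eq:larged}
\begin{aligned}
\sqrt{\frac{(n-1)!}{2^d\,d^{n-1}}}\Big(1-\frac{n^2}{4d}\Big)\ &\leq\ \A(\Sym^d(\R^n))\ \leq\ 8\sqrt{\frac{(\frac n2)!\,\ln d}{2^d\,d^{\frac n2-1}}},\\
\sqrt{\frac{(n-1)!}{d^{n-1}}}\Big(1-\frac{n^2}{4d}\Big)\ &\leq\ \A(\Sym^d(\C^n))\ \leq\ 5\sqrt{\frac{n!\,\ln d}{d^{n-1}}}.
\end{aligned}
\end{equation}
\end{theo}

This contains every assertion of \cite[Thm.~1.2]{KT}. There the upper bounds have the constants $6$ (real) and $10$ (complex) in \eqref{eq:main}, $6(1+\frac1{\ln d})$ in \eqref{eq:largen}, and $9(1+\frac1{4d})$ and $10$ in \eqref{eq:larged}. Their real lower bound in \eqref{eq:main} has $2^{-d/2}\theta_\C$ in place of $\theta_\R$. By \eqref{eq:theta}, $\theta_\R$ is the larger number, by a factor of order $d^{n/4}$ when $n$ is fixed.

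The proof in \cite{KT} combines tail bounds for projections of Gaussian vectors with a Lipschitz estimate and volume estimates for geodesic balls. Over $\R$ it also uses irreducibility of the space of harmonic forms, zonal harmonics and a complexification inequality. Parts of the theorem can be reached in other ways. The complex lower bound $\theta_\C$ is due to Friedland and Kemp \cite{FK}. Cao, He, Li and Wang \cite{CHLW} deduce the order $n^{-(d-1)/2}$, for fixed $d$, from the case of general tensors.

Closest to the present paper is the moment method. It bounds the uniform norm by an $L^{2k}$ norm, following Barvinok \cite{Bar}, and then takes the expectation over a random form. Barvinok and Blekherman \cite[Sect.~3]{BB} did this for functions on orbits of compact groups. Dartois and McKenna \cite{DM} recently developed the method for random tensors, with symmetric tensors treated over $\C$ only.

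We keep Barvinok's inequality and replace the random form by a minimizer. The new step, Proposition~\ref{prop:min}, compares this minimizer with \emph{any single} test form. Thus there is no random model to choose, no moments of it to compute, and no need to study the space of harmonic forms. The two fields differ only in the test form, which can be taken to be $x_1^d$ over $\C$ and $\re(x_1+ix_2)^d$ over $\R$. The latter form also appears in \cite{AKU} and \cite[Lem.~2.1]{KT}.

\begin{remark}
Our argument concerns the minimum of the ratio. It does not give the estimates for random tensors that are also proved in \cite{KT,DM}. Nor do we claim that the factor $\sqrt{n\ln d}$ is optimal. For $\K=\C$ and fixed $n$, the polynomials of Ryll and Wojtaszczyk \cite{RW} show that it can be replaced by a constant depending on $n$.
\end{remark}

\subsection{Partially symmetric tensors}

The two theorems above are the extreme cases of a single estimate.

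\begin{theo}\label{thm:partial}
Let $d_1,\dots,d_m\geq 1$ with $d:=\sum_j d_j\geq 3$, and let $n_1,\dots,n_m\geq 2$. Put $\Theta:=\prod_j\theta_\K(d_j,n_j)$. Then
\[
\max\Bigg\{\Theta,\ \sqrt{\frac{\max_j n_j}{\prod_j n_j^{d_j}}}\Bigg\}\ \leq\ \A\Bigg(\bigotimes_{j=1}^m\Sym^{d_j}(\K^{n_j})\Bigg)\ \leq\ 5\,\Theta\,\sqrt{(n_1+\dots+n_m)\ln d}.
\]
\end{theo}

Since $d\leq m\max_j d_j$, this implies \cite[Thm.~1.4]{KT}.

\subsection*{Organization}
Section~\ref{sec:prelim} passes from tensors to forms and identifies $\theta_\K$ as the smallest ratio of two Euclidean norms. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and the lower bounds. Section~\ref{sec:large} derives \eqref{eq:largen} and \eqref{eq:larged} from \eqref{eq:main}. Subsection~\ref{sub:partial} is not needed for Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Symmetric tensors and forms}

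Let $\PP_{d,n}$ be the space of forms of degree $d$ in $n$ variables with coefficients in $\K$. We identify $T\in\Sym^d(\K^n)$ with
\[
f(x)\ =\ \sum t_{i_1\dots i_d}\,x_{i_1}\cdots x_{i_d}\ =\ \sum_{|\alpha|=d}f_\alpha x^\alpha,
\qquad\text{so that}\qquad
\|f\|^2\ :=\ \|T\|^2\ =\ \sum_{|\alpha|=d}\frac{\alpha!}{d!}\,|f_\alpha|^2.
\]
Let $\Sph$ be the unit sphere of $\K^n$, and let $G$ be $O(n)$ if $\K=\R$ and $U(n)$ if $\K=\C$. Both carry their invariant probability measures, and $\|f\|_s$ denotes the norm in $L^s(\Sph)$. For $U\in G$, the substitution $f\mapsto f\circ U$ preserves every $\|f\|_s$. It also preserves $\|f\|$, because a tensor power of an isometry is an isometry.

As in \cite{KT}, we use Banach's theorem \cite{Banach}: for a real or complex symmetric tensor, the maximum defining $\|T\|_\infty$ is attained with $x^1=\dots=x^d$. In other words,
\[
\|T\|_\infty\ =\ \|f\|_\infty\ :=\ \max_{x\in\Sph}|f(x)|.
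\]
Apart from textbook facts, this is the only result that we use without proof.

\subsection{The $L^2$ norm and the Frobenius norm}

The next lemma is a standard Gaussian computation.

\begin{lem}\label{lem:L2}
Let $d\geq1$ and $n\geq2$. Every $f\in\PP_{d,n}$ satisfies $\|f\|_2\geq\theta_\K\|f\|$, and equality holds for some $f\neq0$.
\end{lem}

\begin{proof}
Let $\gamma$ be the standard Gaussian measure on $\K^n$, for which each coordinate has $\int|x_i|^2\dd\gamma=1$. Since $\int|x|^{2d}\dd\gamma=\rho_\K$, polar coordinates give $\int|f|^2\dd\gamma=\rho_\K\|f\|_2^2$. So the inequality to be proved is
\begin{equation}\label{eq:gauss}
\int|f|^2\dd\gamma\ \geq\ \sum_{|\alpha|=d}\alpha!\,|f_\alpha|^2\ =\ d!\,\|f\|^2.
\end{equation}
Let $u_j$ be the monic orthogonal polynomials of the Gaussian measure on $\K$. They are the powers $t^j$ over $\C$ and the Hermite polynomials over $\R$, and in both cases $u_j$ has squared norm $j!$. The products $u_\alpha(x)=\prod_i u_{\alpha_i}(x_i)$ form an orthogonal basis of the polynomials in $L^2(\gamma)$, with squared norms $\alpha!$. As $u_\alpha-x^\alpha$ has degree less than $|\alpha|$, the coefficient of $u_\alpha$ in $f$ is $f_\alpha$ whenever $|\alpha|=d$. Now \eqref{eq:gauss} is Bessel's inequality.

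Over $\C$ we have $u_\alpha=x^\alpha$, so equality always holds. Over $\R$, take $h=(x_1+ix_2)^d$. Then
\[
\int|h|^2\dd\gamma\ =\ \int(x_1^2+x_2^2)^d\dd\gamma\ =\ 2^d\,d!,\qquad
\|\re h\|^2+\|\im h\|^2\ =\ \sum_{j=0}^d\binom dj\ =\ 2^d.
\]
The inequalities \eqref{eq:gauss} for $\re h$ and $\im h$ therefore add up to an equality, and so each is an equality.
\end{proof}

\section{Upper bounds}\label{sec:upper}

\subsection{Two estimates for the $L^{2k}$ norm}

The first proposition provides a form with small $L^{2k}$ norm, and the second passes to the uniform norm. The second is \cite[Cor.~3.1]{Bar} over $\R$; see \cite[Thm.~2.1]{DM} for $\C$.

\begin{prop}\label{prop:min}
Let $k\geq2$ be an integer, and let $f$ minimize $\|f\|_{2k}$ on the compact set $\{f\in\PP_{d,n}:\|f\|=1\}$. Then for every nonzero $p\in\PP_{d,n}$,
\[
\|f\|_{2k}\ \leq\ \sqrt{2k-1}\ \frac{\|p\|_2}{\|p\|}.
\]
\end{prop}

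\begin{prop}\label{prop:barvinok}
Let $k\geq1$ be an integer and $N:=\dim\PP_{kd,n}$. Every $f\in\PP_{d,n}$ satisfies $\|f\|_\infty\leq N^{\frac1{2k}}\|f\|_{2k}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:min}]
Let $a,b$ be vectors in an inner product space and let $t$ be a real variable. The coefficient of $t^2$ in $|a+tb|^{2k}=\big(|a|^2+2t\re\langle a,b\rangle+t^2|b|^2\big)^k$ is
\[
k|a|^{2k-2}|b|^2+2k(k-1)|a|^{2k-4}\big(\re\langle a,b\rangle\big)^2.
\]
By Cauchy--Schwarz, it lies between $k|a|^{2k-2}|b|^2$ and $k(2k-1)|a|^{2k-2}|b|^2$.

Put $\mu:=\|f\|_{2k}>0$. For any $q\in\PP_{d,n}$, the polynomial
\[
t\ \longmapsto\ \int_\Sph|f+tq|^{2k}\ -\ \mu^{2k}\,\|f+tq\|^{2k}
\]
is nonnegative on $\R$ by the choice of $f$, and it vanishes at $t=0$. Its coefficient of $t^2$ is therefore nonnegative. Using the upper estimate above under the integral and the lower one in the second term, we get
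\[
\mu^{2k}\,\|q\|^2\ \leq\ (2k-1)\int_\Sph|f|^{2k-2}|q|^2.
\]
Take $q=p\circ U$ and average over $U\in G$. We have $\|q\|=\|p\|$, and for each $x\in\Sph$ the average of $|p(Ux)|^2$ is $\|p\|_2^2$. Together with H\"older's inequality, this gives
\[
\mu^{2k}\,\|p\|^2\ \leq\ (2k-1)\,\|p\|_2^2\int_\Sph|f|^{2k-2}\ \leq\ (2k-1)\,\|p\|_2^2\,\mu^{2k-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barvinok}]
Let $v_1,\dots,v_N$ be a basis of $\PP_{kd,n}$ that is orthonormal in $L^2(\Sph)$. For $x\in\Sph$, Cauchy--Schwarz gives
\[
\max\big\{|F(x)|^2\,:\,F\in\PP_{kd,n},\ \|F\|_2=1\big\}\ =\ \sum_{j=1}^N|v_j(x)|^2.
\]
The left side does not depend on $x$, as $G$ acts transitively on $\Sph$. The right side has mean $N$. Hence $\|F\|_\infty^2\leq N\|F\|_2^2$ for all $F\in\PP_{kd,n}$, and we take $F=f^k$.
\end{proof}

\begin{remark}
The factor $2k-1$ is the usual constant of $2$-uniform smoothness of $L^{2k}$, see \cite{BCL}, and bounding a second derivative in this way is classical. The point here is to average over rotations \emph{before} applying H\"older's inequality. This produces $\|p\|_2$ instead of $\|p\|_{2k}$.
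\end{remark}

\subsection{Upper bound for symmetric tensors}\label{sub:sym}

\begin{proof}[Proof of the upper bound in \eqref{eq:main}]
Put $r:=n-1$ and $k:=\lceil r\ln(d+1)\rceil\geq2$, so that $N=\binom{kd+r}{r}$. The number $Nd^{-r}$ is one term in the binomial expansion of $(1+\frac1d)^{kd+r}$. Hence
\begin{equation}\label{eq:N}
N\ \leq\ \Big(1+\frac1d\Big)^{kd}(d+1)^r\ \leq\ e^{2k}.
\end{equation}
Also $2k-1\leq2n\ln(d+1)\leq3n\ln d$, because $d+1\leq d^{3/2}$ for $d\geq3$. Let $f$ be the minimizer of Proposition~\ref{prop:min}, and let $p\neq0$ give equality in Lemma~\ref{lem:L2}. The two propositions yield
\[
\A(\Sym^d(\K^n))\ \leq\ \|f\|_\infty\ \leq\ e\,\|f\|_{2k}\ \leq\ e\sqrt{3n\ln d}\;\theta_\K,
\]
and $e\sqrt3<5$.
\end{proof}

\subsection{Upper bounds for partially symmetric and general tensors}\label{sub:partial}

A tensor in $\bigotimes_j\Sym^{d_j}(\K^{n_j})$ corresponds to a polynomial $f=\sum f_\alpha x^\alpha$ that is homogeneous of degree $d_j$ in the $j$th block of $n_j$ variables. Its squared Frobenius norm is $\|f\|^2=\sum\alpha!\,|f_\alpha|^2/\prod_j d_j!$. Let $\Sph$ now be the product of the $m$ unit spheres and $G$ the product of the $m$ groups. Banach's theorem, applied to one block at a time, shows that the spectral norm is $\max_\Sph|f|$.

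\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:partial} and~\ref{thm:general}]
The group $G$ is transitive on $\Sph$ and preserves all the norms involved. So Propositions~\ref{prop:min} and~\ref{prop:barvinok} hold with the same proofs, where now
\[
N\ =\ \prod_j\binom{kd_j+r_j}{r_j},\qquad r_j:=n_j-1.
\]
Put $r:=\sum_j r_j$ and $k:=\lceil r\ln(d+1)\rceil$. By the binomial theorem, the $j$th factor of $N$ is at most $(1+\frac1d)^{kd_j}(d+1)^{r_j}$, so \eqref{eq:N} still holds. As before, $2k-1\leq3(\sum_j n_j)\ln d$. Let $p$ be the product of $m$ nonzero forms, one in each block, that give equality in Lemma~\ref{lem:L2}. Both norms are multiplicative on such products, so $\|p\|_2=\Theta\|p\|$. The last display of Subsection~\ref{sub:sym} now gives the upper bound in Theorem~\ref{thm:partial}.

For Theorem~\ref{thm:general}, take $m=d$ and all $d_j=1$. Then $\Theta=\prod_j n_j^{-1/2}$ and $\sum_j n_j\leq d\max_j n_j$.
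\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of the lower bounds in \eqref{eq:main} and Theorems~\ref{thm:general} and~\ref{thm:partial}]
For a symmetric tensor, Lemma~\ref{lem:L2} gives $\|f\|_\infty\geq\|f\|_2\geq\theta_\K\|f\|$. For a partially symmetric tensor, use polar coordinates in each block, and apply the inequality in \eqref{eq:gauss} to $f$ as a form in all its variables. This gives
\[
\|f\|_2^2\,\prod_j\frac{d_j!}{\theta_\K(d_j,n_j)^2}\ =\ \int|f|^2\dd\gamma\ \geq\ \sum_\alpha\alpha!\,|f_\alpha|^2\ =\ \|f\|^2\prod_j d_j!,
\]
and so $\|f\|_\infty\geq\|f\|_2\geq\Theta\|f\|$.

The remaining bounds are well known, see \cite{LNSU}. Let $T\in\K^{\mathbf n}$ and fix all indices except the $i$th. The resulting vector has length at most $\|T\|_\infty$, as one sees by taking coordinate vectors for $x^j$, $j\neq i$, in the definition of $\|T\|_\infty$. Summing the squared lengths gives $\|T\|^2\leq\|T\|_\infty^2\prod_{j\neq i}n_j$. It remains to choose $i$ with $n_i$ largest.
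\end{proof}

\section{Estimates for large $n$ and large $d$}\label{sec:large}

\begin{proof}[Proof of \eqref{eq:largen} and \eqref{eq:larged}]
Since $\rho_\K\geq n^d$, we have $n\theta_\K^2\leq d!\,n^{-(d-1)}$. Thus \eqref{eq:main} implies \eqref{eq:largen}.

Next, by \eqref{eq:theta},
\[
\theta_\C^2\ =\ \frac{(n-1)!}{d^{n-1}}\prod_{j=1}^{n-1}\Big(1+\frac jd\Big)^{-1},
\qquad\text{where}\qquad
1\ \leq\ \prod_{j=1}^{n-1}\Big(1+\frac jd\Big)\ \leq\ e^{\frac{n^2}{2d}}.
\]
As $e^{-n^2/(4d)}\geq1-\frac{n^2}{4d}$, the complex line of \eqref{eq:larged} follows from \eqref{eq:main}. So does the real lower bound, because $\theta_\R\geq2^{-d/2}\theta_\C$.

Finally, $\ln\Gamma$ is convex and its slope between $d$ and $d+1$ is $\ln d$. Hence $\Gamma(d+\frac n2)\geq d!\,d^{\frac n2-1}$ for $n\geq2$, and
\[
n\theta_\R^2\ =\ \frac{n\,\Gamma(\frac n2)\,d!}{2^d\,\Gamma(d+\frac n2)}\ \leq\ \frac{2\,(\frac n2)!}{2^d\,d^{\frac n2-1}}.
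\]
Since $5\sqrt2<8$, this gives the real upper bound and completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
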